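# Spurious Minima of Joint Posterior Maximization: an Entropy Bound and a Threshold at Latent Dimension √(2d)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a realistic autoencoding prior must give the joint posterior many spurious local minima, whatever the decoder that represents it. For every smooth immersed decoder with $l$ latent variables, we bound the logarithm of the expected number of local minima from below. Up to explicit corrections, the bound is the rate–distortion function of the prior minus the information in the measurements. For denoising with a prior that has a density on $\mathbb R^d$, we then find a threshold. If $d\ge (l+1)(l+2)/2$, every sufficiently accurate decoder has many local minima far from the solution at low noise. If $d<l(l+1)/2$, there are arbitrarily accurate decoders with no such minimum for any observation. This locates the threshold up to one latent coordinate. The decoders are built from harmonic forms on hyperbolic manifolds.

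## 1. Introduction

Restoring an image $x\in\mathbb R^d$ from a measurement $y\in\mathbb R^m$ calls for a model of both the degradation and the image. With a variational autoencoder (VAE) whose decoder is $G:\mathbb R^l\to\mathbb R^d$, this model is
$$Z\sim\mathcal N(0,\mathrm{Id}),\qquad X\mid Z\sim\mathcal N(G(Z),\gamma^2\mathrm{Id}),\qquad Y\mid X\sim\mathcal N(AX,\sigma^2\mathrm{Id}).$$
González, Almansa and Tan [9] estimate $x$ by minimizing the joint energy
$$J_1(x,z)=F(x)+\frac{\|x-G(z)\|^2}{2\gamma^2}+\frac12\|z\|^2,\qquad F(x)=\frac{\|Ax-y\|^2}{2\sigma^2}.\tag{1.1}$$
Their algorithm, JPMAP, is guaranteed to accumulate at stationary points. Its success therefore depends on how many of these are spurious.

**Random decoders.** For expansive networks with random weights, the latent landscape has essentially no bad critical points [11, 7]. For other random energies, the Kac–Rice formula gives exponentially many [1]. Both kinds of result average over the model, and neither applies to a given trained decoder.

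**Worst-case decoders.** Some decoders are NP-hard to invert [14], and some need many measurements [12]. This leaves open whether another decoder of the same prior behaves better. Salmona et al. [18] do constrain every decoder of a multimodal prior, but their conclusion concerns its Lipschitz constant.

**Smooth parametrizations.** Levin, Kileel and Boumal [15] characterize the parametrizations whose second-order critical points map to stationary points of every cost. A leading example is the Burer–Monteiro factorization, which has a square-root threshold on the rank [4]. There the search space is parametrized exactly, so it has at most as many dimensions as there are variables.

**Focus of this work.** In [9, Section 3.6], a blurry VAE for CelebA appears to have few local minima, and the authors expect more realistic models to have many more. We ask whether this is a law. *Does the prior alone force spurious minima on every decoder that generates it?*

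### 1.1. Generative Models meet Tight Immersions

The closest earlier result is geometric. Kuiper [13] considered smooth compact $l$-manifolds on which almost every linear function has a single local minimum. He proved that they span at most $l(l+3)/2$ dimensions. The reason is that a nondegenerate minimum survives any linear perturbation orthogonal to the first and second derivatives of the manifold.

We use this observation together with the normal-bundle counting of Chern and Lashof [6]. We turn them into lower bounds on the number of minima, for observations drawn from the model itself.

### 1.2. Main results

Theorem 2.2 bounds the expected number of local minima below by quantities that depend only on the prior, the degradation and $l$. In words, details that the decoder can draw but the noise conceals become local minima.

Theorem 2.4 gives order $\sigma^{-(m-l(l+3)/2)}$ minima at a fixed distance from the solution. Theorem 3.2 shows that the quadratic term is real: about $\sqrt{2d}$ latent variables suffice to remove all such minima. For minima that produce a wrong image, the expectation in [9] is thus correct below this threshold and can fail above it (Corollary 3.3).

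Section 2 proves the lower bounds, Section 3 gives the construction, and Section 4 discusses limitations. Three lemmas are proved in the appendices.

## 2. From the Prior to the Landscape

### 2.1. Reduction to the latent space

Set
$$\Lambda=\sigma^2\mathrm{Id}+\gamma^2AA^T,\qquad g=\Lambda^{-1/2}AG,\qquad \bar y=\Lambda^{-1/2}y .$$
The energy (1.1) is a positive definite quadratic in $x$. Its minimum over $x$ is
$$f_{\bar y}(z)=\tfrac12\|\bar y-g(z)\|^2+\tfrac12\|z\|^2,$$
and the minimizer $x(z)$ satisfies
$$y-Ax(z)=\sigma^2\Lambda^{-1/2}(\bar y-g(z)).\tag{2.1}$$
The map $z\mapsto(x(z),z)$ identifies the stationary points, local minimizers and global minimizers of $f_{\bar y}$ with those of $J_1$.

Under the model, $\bar Y=U+\xi$, where $U=g(Z)$ and $\xi\sim\mathcal N(0,\mathrm{Id})$ is independent of $Z$. We write $\bar p$ for the density of $\bar Y$. The same function $f_{\bar y}$ gives the latent MAP objective of [2] when $\gamma=0$, and the $z$-step of JPMAP when $\sigma=0$ and $A=\mathrm{Id}$.

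**Assumption 1.** The map $AG$ is continuously differentiable, and its derivative is locally Lipschitz and has rank $l$ everywhere.

A decoder with ELU activations, as in [9], and injective weight matrices satisfies this for injective $A$. By Whitney's projection argument, it also does for almost every $A$ with $m\ge2l$.

### 2.2. A counting formula

Order $\mathbb R^l$ by norm, breaking ties lexicographically. Let $\Omega$ be the set of points $z$ at which $Dg$ is differentiable and which come first in $g^{-1}(g(z))$. Then $g$ is injective on $\Omega$. At $z\in\Omega$, the Hessian of $f_{\bar y}$ is
$$H(\bar y,z)=\mathrm{Id}+Dg^TDg+\big(\langle g-\bar y,\partial_{ii'}g\rangle\big)_{i,i'}.$$
Define
$$\mathcal S_1=\{(\bar y,z):z\in\Omega,\ \nabla f_{\bar y}(z)=0\},\qquad \mathcal S_2=\{(\bar y,z)\in\mathcal S_1:H(\bar y,z)\succ0\},$$
and $N_j(\bar y)=\#\{z:(\bar y,z)\in\mathcal S_j\}$. Thus $N_1$ counts stationary points of $J_1$ and $N_2$ counts strict local minimizers. By (2.1), the counted points give pairwise distinct images. We also use the measures
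$$\nu_j(E)=\int\#\{z:(\bar y,z)\in E\cap\mathcal S_j\}\,d\bar y .$$

Put
$$k_1=l,\qquad k_2=\frac{l(l+3)}2 .$$
When $m\ge k_j$, let $V_j(z)\subset\mathbb R^m$ be a $k_j$-dimensional subspace containing the partial derivatives of $g$ at $z$ of orders $1,\dots,j$. Gram–Schmidt orthogonalization gives a measurable choice.

**Lemma 2.1.** *Suppose Assumption 1 holds and $m\ge k_j$.*

1. *For almost every $\bar y$, the function $f_{\bar y}$ has exactly one global minimizer $\hat z(\bar y)$ in $\Omega$, and $(\bar y,\hat z(\bar y))\in\mathcal S_2$.*
2. *Write $\bar y=a+v$ with $a\in V_j(z)$ and $v\in V_j(z)^\perp$. There is a $\sigma$-finite measure $\lambda_j$ such that*
$$\nu_j=w(a+v,z)\,dv\,\lambda_j(dz,da).\tag{2.2}$$
*As a function of $v$, the weight $w$ is the absolute value of a polynomial of degree at most $l$. For $j=2$ it does not depend on $v$.*

The proof is in Appendix A.1. By part 1, almost surely all but one of the counted points are non-global.

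### 2.3. Unresolved details create local minima

Let $\mathcal I=I(U;\bar Y)$ be the mutual information, in nats. Let
$$\mathcal R(D)=\inf\{I(U;U'):\ \mathbb E\|U-U'\|^2\le D\}$$
be the rate–distortion function of $U$. Both depend on the decoder only through the law of $G(Z)$.

**Theorem 2.2 (entropy bound).** *Suppose Assumption 1 holds, $\mathbb E\|U\|^2<\infty$ and $m>k_j$. Then*
$$\log\mathbb E\,N_j(\bar Y)\ \ge\ \mathcal R(6l)-\mathcal I-2\sqrt{k_j\mathcal I}-e_j ,$$
*where $e_2=\frac{k_2}2\log\frac ml+\frac l2$ and $e_1=C\,l\log m$ with $C$ an absolute constant.*

*Proof.* We attach a minimizer to an almost noiseless observation, then add noise in the directions that cannot destroy it. Write $k=k_j$ and $\epsilon=\sqrt{l/m}$. We may assume $\mathbb EN_j<\infty$.

**1. A minimizer that describes $U$.** Let $\xi'$ be a standard Gaussian vector independent of $(Z,\xi)$. Put $Y'=U+\epsilon\xi'$ and $\zeta=\hat z(Y')$. The inequality $f_{Y'}(\zeta)\le f_{Y'}(Z)$ gives
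$$\mathbb E\|Y'-g(\zeta)\|^2\le\epsilon^2m+l=2l.$$
Hence $\mathbb E\|U-g(\zeta)\|^2\le(1+\sqrt2)^2l\le6l$, and
$$\mathcal R(6l)\le I(U;\zeta).\tag{2.3}$$

**2. Adding noise.** Let $P$ be the orthogonal projection onto $V_j(\zeta)$, let $P^\perp=\mathrm{Id}-P$, and put
$$Y^*=PY'+P^\perp\bar Y .$$
Write $\varphi_s$ for the density of $\mathcal N(0,s^2\mathrm{Id})$ in the relevant dimension.

Given $U=u$, the law of $(Y',\zeta)$ is dominated by $\varphi_\epsilon(\bar y-u)\,\nu_j$. Integrate out $v$ in (2.2), and replace it by $P^\perp(u+\xi)$. The conditional density of $(Y^*,\zeta)$ with respect to $dv\,\lambda_j$ is then at most
$$\varphi_\epsilon(a-Pu)\,\varphi_1(v-P^\perp u)\,\bar w,\qquad \bar w=\int w(a+v',z)\,\varphi_\epsilon(v'-P^\perp u)\,dv'.$$

The probability measure $Q=\bar p\,\nu_j/\mathbb EN_j$ has density $\bar p\,w/\mathbb EN_j$. Mutual information is at most the mean Kullback–Leibler divergence from the conditional law to any fixed law, here $Q$. Using $\varphi_\epsilon\le(2\pi\epsilon^2)^{-k/2}$ on $V_j$ and $\mathbb E\|P^\perp\xi\|^2=m-k$, we get
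$$I(U;\zeta)\le\log\mathbb EN_j+k\log\frac1\epsilon-\frac m2\log2\pi-\frac{m-k}2-\mathbb E\log\bar p(Y^*)+\mathbb E\log\frac{\bar w}{w(Y^*,\zeta)}.\tag{2.4}$$

For $j=2$ the last term vanishes. For $j=1$, condition on $(U,Y')$ and apply Lemma A.1 on $V_1(\zeta)^\perp$. The polynomial is nonzero because $\bar w>0$ almost surely. The last term is therefore at most a constant times $l\log m$.

**3. The likelihood of $Y^*$.** Put $W=Y^*-\bar Y=P(\epsilon\xi'-\xi)$ and $\hat U=\mathbb E[U\mid\bar Y]$. For every vector $b$,
$$\frac{\bar p(\bar y+b)}{\bar p(\bar y)}=\mathbb E\big[e^{\langle U-\bar y,b\rangle-\|b\|^2/2}\mid\bar Y=\bar y\big].$$
Jensen's inequality gives, pointwise,
$$\log\bar p(Y^*)\ge\log\bar p(\bar Y)+\langle\hat U-U,W\rangle-\langle\xi,W\rangle-\tfrac12\|W\|^2 .$$

Since $\xi$ is independent of $(P,\xi')$, we have $\mathbb E\langle\xi,W\rangle=-k$ and $\mathbb E\|W\|^2\le k+l\le2k$.

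By [10], $\mathcal I=\frac12\int_0^1\mathrm{mmse}(s)\,ds$, where $\mathrm{mmse}(s)$ is the least mean squared error in estimating $U$ from $\sqrt s\,U+\xi$. This function is nonincreasing, so $\mathbb E\|\hat U-U\|^2\le2\mathcal I$.

Finally, $-\mathbb E\log\bar p(\bar Y)=\mathcal I+\frac m2\log2\pi e$. The Cauchy–Schwarz inequality now gives
$$-\mathbb E\log\bar p(Y^*)\le\mathcal I+\frac m2\log2\pi e+2\sqrt{k\mathcal I}-\frac k2+\frac l2 .$$
Substitute this into (2.4) and use (2.3). ∎

**Remark 2.3.** Some subtraction from $\mathcal R$ is necessary, since a linear decoder has $N_j=1$ and arbitrarily large $\mathcal R$.

The coefficient of $\mathcal R$ is optimal. To see this we use a curve through a code, as in [12]. Take $l=1$, and split $\mathbb R$ into $2^m$ intervals of equal Gaussian mass. On each interval let $g$ be affine with a tiny generic slope, near its own vertex of $\{\pm m^{-1/4}\}^m$. Join the pieces by cubics over very short intervals.

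Then $f_{\bar y}'$ has $O(2^m)$ nonzero polynomial pieces of degree at most five, so $N_j=O(2^m)$. Also $\mathcal I\le\frac12\mathbb E\|U\|^2\le\sqrt m$. A reconstruction with mean squared error $6$ misses $O(\sqrt m)$ signs on average, so Fano's inequality gives $\mathcal R(6)\ge(1-o(1))m\log2$. Both sides of the bound are therefore $(1+o(1))\,m\log2$.

### 2.4. Minima far from the solution

Theorem 2.2 may count minima whose images are close to the best one. Call a stationary point $(x,z)$ of $J_1$ **$\delta$-spurious** if $\|Ax-A\hat x\|\ge\delta$ for every global minimizer $(\hat x,\hat z)$.

**Theorem 2.4.** *Suppose Assumption 1 holds, $m>k_j$, $\|A\|\le1$ and $0<\gamma\le\sigma$. Suppose the density of $Y$ is at least $c_0>0$ on a ball of radius $8\delta$. There are $c,\sigma_0>0$, depending only on $c_0,\delta,m,l$, with the following property.*

*If $\sigma\le\sigma_0$, the expected number of $\delta$-spurious stationary points (for $j=1$), or of $\delta$-spurious strict local minimizers (for $j=2$), is at least*
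$$c\,\sigma^{-(m-k_j)} .$$
*The points counted have energy at least $\min J_1+3\delta^2/\sigma^2$.*

*Proof.* Put $T=\delta/\sigma$ and $n=m-k_j$. Since $\sigma^2\mathrm{Id}\preceq\Lambda\preceq2\sigma^2\mathrm{Id}$, we have $\bar p\ge c_0\sigma^m$ on a ball $B(\bar y_0,5T)$.

**1. Global minimizers fit the data.** For every $\bar y$,
$$\bar p(\bar y)\le\mathbb E\,e^{-\|\bar y-g(Z)\|^2/4}=\mathbb E\,e^{-f_{\bar y}(Z)/2+\|Z\|^2/4}\le2^{l/2}e^{-\min f_{\bar y}/2}.$$
So $\min f_{\bar y}=O(\log(1/\sigma))$ on the ball. For small $\sigma$ this gives
$$\min f_{\bar y}\le T^2/8\quad\text{on }B(\bar y_0,5T).\tag{2.5}$$

Next, $\mathbb E\min f_{\bar Y}\le\mathbb Ef_{\bar Y}(Z)=(m+l)/2$. Let $\omega_m$ be the volume of the unit ball and set $K^2=2(m+l)/(c_0\omega_m\delta^m)$. By Markov's inequality and the lower bound on $\bar p$, we have $\min f_{\bar y}\le K^2/2$ on at least half the volume of $B(\bar y_0,T)$. By Lemma 2.1, the set
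$$E_0=\{(\bar y,z):\|\bar y-\bar y_0\|\le T,\ \|\bar y-g(z)\|\le K\}$$
satisfies $\nu_j(E_0)\ge\frac12\omega_mT^m$.

**2. Moving the observation.** Take $\sigma$ small enough that $2K\le T$, and put
$$E_1=\{(\bar y,z):\|\bar y-\bar y_0\|\le5T,\ \|\bar y-g(z)\|\ge\tfrac52T\}.$$
Fix $(z,a)$ such that $(a+v_1,z)\in E_0$ for some $v_1\in V_j(z)^\perp$. The section of $E_0$ lies in $\{\|v-v_1\|\le2K\}$. The section of $E_1$ contains $\{3T\le\|v-v_1\|\le4T\}$.

Equivalence of norms on polynomials of degree at most $l$, followed by scaling, gives
$$\sup_{\|v-v_1\|\le T}w\le C_{n,l}\,T^{-n}\int_{3T\le\|v-v_1\|\le4T}w\,dv .$$
Integrating against $\lambda_j$ in (2.2) yields $\nu_j(E_1)\ge c_{n,l}(T/K)^n\nu_j(E_0)$. Therefore
$$\mathbb E\,\#\{z:(\bar Y,z)\in E_1\cap\mathcal S_j\}\ge c_0\sigma^m\nu_j(E_1)\ge c\,\sigma^{-n}.$$

**3. These points are spurious.** For $(\bar y,z)\in E_1$, (2.5) gives $f_{\bar y}(z)-\min f_{\bar y}\ge3T^2$. It also gives $\|g(z)-g(\hat z)\|\ge2T$ for every global minimizer $\hat z$. By (2.1), $\|Ax-A\hat x\|\ge\sqrt2\,\delta$. ∎

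## 3. Accurate Decoders without Spurious Images

For $l<m\le k_2$, Theorem 2.4 forces spurious stationary points but allows all of them to be saddles. We now realize this possibility over almost the whole range.

### 3.1. A periodic saddle map

We need a map along which every linear function can be decreased, at first or second order, uniformly. Let $\mathbb H$ be the hyperbolic space of dimension $l$. Gradients and Hessians on $\mathbb H$ are Riemannian. For $h:\mathbb H\to\mathbb R^d$ and $v\in\mathbb R^d$, write $h_v=\langle v,h\rangle$.

**Lemma 3.1.** *Let $1\le d<l(l+1)/2$. There are a torsion-free cocompact lattice $\Gamma$ of isometries of $\mathbb H$, a smooth map $h:\mathbb H\to\mathbb R^d$ with $\Gamma$-invariant differential, and $c>0$ such that*
$$\|\nabla h_v(q)\|-\lambda_{\min}(\nabla^2h_v(q))\ge c\|v\|\qquad\text{for all }q\in\mathbb H,\ v\in\mathbb R^d.\tag{3.1}$$
*If $d\ge2l$, then $h$ can be chosen to be an immersion.*

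The proof is in Appendix B.

### 3.2. From the saddle map to a decoder

**Theorem 3.2.** *Let $d<l(l+1)/2$, let $p^*$ be any law on $\mathbb R^d$ with finite second moment, and let $\varepsilon>0$. There is a $C^\infty$ decoder $G:\mathbb R^l\to\mathbb R^d$, which is an immersion if $d\ge2l$, such that:*

1. *The law of $G(Z)$ is within $\varepsilon$ of $p^*$ in the Wasserstein distance $W_2$.*
2. *Let $\Phi\in C^2(\mathbb R^d)$, and let $z$ be a local minimizer of $\Phi(G(z))+\frac12\|z\|^2$. If $\nabla^2\Phi(G(z))\preceq L\,\mathrm{Id}$ with $L\ge0$, then*
$$\|\nabla\Phi(G(z))\|\le(1+L)\varepsilon.$$

*Proof.* Take $h$ from Lemma 3.1. By cocompactness, $B=\sup\|dh\|$ is finite. Fix $o\in\mathbb H$, and put $r=\operatorname{dist}(o,\cdot)$ and $\psi=\log\cosh r$. The function $\psi$ is smooth and coercive, with
$$\|\nabla\psi\|\le1,\qquad \nabla^2\psi=\mathrm{Id}-d\psi\otimes d\psi\preceq\mathrm{Id}.$$
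The constants $C_1,C_2$ below depend only on $h$, $\Gamma$ and $o$.

**1. Local minima on $\mathbb H$.** Let $\eta>0$ and $0<\tau\le\eta^2$. Suppose $q$ is a local minimizer of $\Phi(\eta h)+\tau\psi$, with $\nabla^2\Phi(\eta h(q))\preceq L\,\mathrm{Id}$. Put $v=\nabla\Phi(\eta h(q))$. The optimality conditions are
$$\eta\nabla h_v+\tau\nabla\psi=0,\qquad \eta\nabla^2h_v+\eta^2\,dh^T\,\nabla^2\Phi\,dh+\tau\nabla^2\psi\succeq0 .$$
They give $\|\nabla h_v\|\le\eta$ and $-\lambda_{\min}(\nabla^2h_v)\le\eta(LB^2+1)$. By (3.1),
$$\|v\|\le C_1(1+L)\eta.\tag{3.2}$$

**2. Every large sphere comes near every image.** We claim that for each $x\in\mathbb R^d$, every sufficiently large sphere about $o$ contains a point where $\|h-x\|\le C_2$.

Apply (3.2), with $\eta=\tau=1$, to a global minimizer of $\frac12\|h-x\|^2+\psi$. This gives a point where $\|h-x\|\le2C_1$. By cocompactness, some $a\in\Gamma$ has $\|h(ao)-x\|$ bounded by a constant independent of $x$.

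For $b\in\Gamma$, the difference $h\circ b-h$ is constant, and this defines a homomorphism $\Gamma\to\mathbb R^d$. The fundamental group of a compact negatively curved manifold is not abelian [17]. We can therefore fix an element $b\neq1$ in the kernel.

Since $b$ has infinite order and $\Gamma$ is discrete, the points $ab^no$ tend to infinity. Consecutive points are at distance $\operatorname{dist}(o,bo)$, and $h$ takes the value $h(ao)$ at all of them. The broken geodesic through them crosses every large sphere. As $h$ is $B$-Lipschitz, the claim follows.

**3. Latent coordinates.** For $\|\omega\|<1$, the Möbius map
$$M_\omega(\theta)=\omega+(1-\|\omega\|^2)\frac{\theta+\omega}{\|\theta+\omega\|^2}$$
is a diffeomorphism of the unit sphere of $\mathbb R^l$, with inverse $M_{-\omega}$. We have $M_0=\mathrm{id}$. For unit vectors $\theta\ne-\theta_0$, we have $M_{s\theta_0}(\theta)\to\theta_0$ as $s\uparrow1$.

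Define $\rho(t)\ge0$ by $\tau\log\cosh\rho(t)=t^2/2$. Let $\omega(t)$ be a smooth path in the open unit ball that vanishes near $t=0$. For $t\ge0$ and $\|\theta\|=1$, put
$$\Theta(t\theta)=\exp_o\big(\rho(t)M_{\omega(t)}(\theta)\big),\qquad G=\eta\,h\circ\Theta .$$
The odd extension of $\rho$ is a diffeomorphism of $\mathbb R$, so $\Theta:\mathbb R^l\to\mathbb H$ is a diffeomorphism. Moreover $\tau\psi(\Theta(z))=\frac12\|z\|^2$. By (3.2), assertion 2 holds once $C_1\eta\le\varepsilon$, for every $\tau\le\eta^2$ and every path $\omega$.

**4. Matching the prior.** By density in $W_2$, we may assume that $p^*=\sum_i\pi_i\delta_{x_i}$ is finitely supported. Split $[0,\infty)$ into intervals $I_i$ with $\mathbb P(\|Z\|\in I_i)=\pi_i$. Put $X^*=x_i$ when $\|Z\|\in I_i$, so that $X^*$ has law $p^*$.

Fix $\eta$. By Step 2, there is $r_0>0$ such that each sphere of radius at least $r_0$ contains, for each $i$, a point where $\|\eta h-x_i\|\le C_2\eta$. For every path $\omega$,
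$$\|G(z)\|\le\eta\|h(o)\|+\eta B\rho(\|z\|),\qquad\rho(t)\le\frac{t^2}{2\tau}+\log2.\tag{3.3}$$

Let $t_0=\rho^{-1}(r_0)$. As $\tau\to0$ we have $t_0\to0$, while $G$ stays uniformly bounded on $\{\|z\|\le t_0\}$. Fix $\tau\le\eta^2$ so that this ball contributes at most $\eta^2/3$ to $\mathbb E\|G(Z)-X^*\|^2$. By (3.3), we can then fix $t_1>t_0$ so that the same holds for $\{\|z\|\ge t_1\}$.

Divide $[t_0,t_1]$ into finitely many intervals, each contained in one $I_i$, on which $\rho$ varies by at most $1$. For each of them there is a direction $\theta_0$ such that
$$\|\eta h(\exp_o(\rho(t)\theta_0))-x_i\|\le(C_2+B)\eta$$
throughout the interval. Set $\omega=s\theta_0$ there, and $\omega=0$ outside $[t_0,t_1]$.

Take $s$ close to $1$, and then mollify $\omega$ at a small scale. Dominated convergence, using (3.3), gives
$$\mathbb E\|G(Z)-X^*\|^2\le\big((C_2+B)^2+1\big)\eta^2 .$$
A small $\eta$ proves assertion 1. ∎

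### 3.3. The threshold

**Corollary 3.3.** *Let $A=\mathrm{Id}$. Let $p^*$ have finite second moment and a continuous density that is positive on a closed ball of radius $9\delta$. Call a sequence of decoders* consistent *if each satisfies Assumption 1 and the laws of $G_n(Z)$ converge weakly to $p^*$. There are $c,\sigma_0>0$ such that the following holds for $0<\gamma\le\sigma\le\sigma_0$.*

1. *If $d\ge(l+1)(l+2)/2$, then along every consistent sequence the expected number of $\delta$-spurious strict local minimizers is eventually at least $c\,\sigma^{-(d-l(l+3)/2)}$.*
2. *If $2l\le d<l(l+1)/2$, there is a consistent sequence with no $\delta$-spurious local minimizer for any $y$. Its expected number of $\delta$-spurious stationary points is nevertheless eventually at least $c\,\sigma^{-(d-l)}$.*

*Proof.* Along a consistent sequence, the densities of $Y$ converge locally uniformly to $p^**\mathcal N(0,(\sigma^2+\gamma^2)\mathrm{Id})$. For small $\sigma$, this limit exceeds a fixed positive constant on a ball of radius $8\delta$. Theorem 2.4 gives both lower bounds.

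For the remaining claim, take the decoders of Theorem 3.2 with $\varepsilon\to0$. At a local minimizer $(x,z)$ of $J_1$, apply that theorem to $\Phi(u)=\|x-u\|^2/(2\gamma^2)$. Together with stationarity in $x$, it gives
$$\sigma^{-2}\|x-y\|=\gamma^{-2}\|x-G(z)\|\le(1+\gamma^{-2})\varepsilon .$$
For small $\varepsilon$, all local minimizers, including the global ones, have $\|x-y\|<\delta/2$. ∎

The condition $d\ge2l$ is needed only to make the decoders immersions. At the image size of MNIST, $d=784$, the first case covers $l\le38$ and the second starts at $l=40$. At the CelebA size used in [9], $d=12288$, the values are $155$ and $157$.

### 3.4. MAP-x from any local minimum

The decoders above generate the right prior but hardly regularize, since $x\approx y$. This can be repaired within the model of [9], which allows a latent-dependent covariance. For a covariance $\kappa(G(z))\,\mathrm{Id}$, the energy is, up to a constant,
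$$J_1(x,z)=F(x)+\frac{\|x-G(z)\|^2}{2\kappa(G(z))}+\frac d2\log\kappa(G(z))+\frac12\|z\|^2 .$$

**Corollary 3.4.** *Let $d<l(l+1)/2$, let $p^*$ have finite second moment, and let $R\in C^2(\mathbb R^d)$ and $M,\varepsilon>0$. There are $G$ and $\kappa$ for which the law of $X$ is within $\varepsilon$ of $p^*$ in $W_2$, and the following holds for every differentiable $F$. Each local minimizer of $J_1$ with $\|x\|\le M$ and $\|\nabla F(x)\|\le M$ satisfies*
$$\|\nabla(F+R)(x)\|\le\varepsilon .$$

In particular, suppose $F$ is convex and $R=-\log p^*$ is $\alpha$-strongly convex. Then each such $x$ is within $\varepsilon/\alpha$ of the MAP estimator for the ideal prior $p^*$.

*Proof.* Modify $R$ outside $B(0,M+1)$ so that it has compact support, and set $\kappa=\gamma^2e^{2R/d}$. Up to terms independent of $z$, the energy is $\Phi_x(G(z))+\frac12\|z\|^2$, where
$$\Phi_x(u)=\frac{\|x-u\|^2}{2\kappa(u)}+R(u).$$
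At a local minimizer put $u=G(z)$. Stationarity in $x$ gives $u-x=\kappa(u)\nabla F(x)=O(\gamma^2)$. Hence
$$\nabla\Phi_x(u)=\nabla F(x)+\Big(1-\frac{\kappa(u)}d\|\nabla F(x)\|^2\Big)\nabla R(u)=\nabla(F+R)(x)+O(\gamma^2),$$
with constants depending only on $R$ and $M$.

Fix $\gamma$ so that this error and the $L^2$ norm of the decoder noise are both below $\varepsilon/2$. Then $\nabla^2\Phi_x(u)\preceq L\,\mathrm{Id}$, with $L\ge0$ depending only on $\gamma,R,M$. Apply Theorem 3.2 with tolerance $\varepsilon/(2+2L)$. ∎

## 4. Conclusions and Future work

A prior with enough unresolved detail forces spurious minima on every smooth immersed decoder. For priors with a density, wrong images are unavoidable among stationary points as soon as $l<d$. Among local minima they are unavoidable only for $l$ below about $\sqrt{2d}$. Between these values, escaping saddle points can matter as much as the choice of prior.

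**Size of the decoders.** If $g$ is $L$-Lipschitz, then $\mathcal R(6l)\le l\log(1+L)$. Theorem 2.2 is therefore informative only when $L$ is at least polynomial in $m$ for stationary points, and exponential in $l$ for local minima. It limits what deep and accurate decoders can achieve, but gives no numerical information about the small networks of [9]. Likewise, Theorem 3.2 is an existence result and does not say that training finds such decoders.

**What is counted.** The lower bounds hold in expectation, and we have not proved high-probability versions. The decoders of Section 3 may have many local minima with different codes and energies, although their images nearly agree. They show that the threshold in Theorem 2.4 is essentially sharp. They do not show that the term $e_2$ in Theorem 2.2 is.

**Remaining cases.** For each $d$, one value of $l$ is undecided, namely the one with $l(l+1)/2\le d\le l(l+3)/2$. ReLU decoders fall outside Assumption 1.

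## Appendix A. Properties of the counting measures

### A.1. Proof of Lemma 2.1

The points that do not come first in their fibre form the projection of a $\sigma$-compact set. Hence $\Omega$ is a Borel set.

A point $z$ is stationary for $f_{\bar y}$ exactly when
$$\bar y\in b(z)+V_1(z)^\perp,\qquad b(z)=g(z)+Dg\,(Dg^TDg)^{-1}z .$$
Locally, choose a matrix $n(z)$, depending smoothly on $Dg(z)$, whose columns form an orthonormal basis of $V_1(z)^\perp$. The map $\Psi(z,t)=b(z)+n(z)t$ is locally Lipschitz between spaces of dimension $m$.

Wherever $Dg$ is differentiable, differentiating the identity $Dg^T(g-\Psi)+z=0$ gives $Dg^T\partial_z\Psi=H(\Psi,z)$. Also $\partial_t\Psi=n$. In the splitting $V_1\oplus V_1^\perp$, the derivative $D\Psi$ is thus block triangular, and
$$|\det D\Psi|=w(\Psi,z),\qquad w(\bar y,z):=\frac{|\det H(\bar y,z)|}{\sqrt{\det(Dg^TDg)}}.$$

The area formula [8, Section 3.3] states that $\int_E|\det D\Psi|=\int\#(E\cap\Psi^{-1}(\bar y))\,d\bar y$ for measurable $E$. Combined with Rademacher's theorem, it shows that for almost every $\bar y$, each stationary point is a point of differentiability of $Dg$ and has $\det H\ne0$. It also gives
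$$\nu_j(E)=\int_\Omega\int_{b(z)+V_1(z)^\perp}\mathbf 1_{E\cap\mathcal S_j}(\bar y,z)\,w(\bar y,z)\,d\bar y\,dz .$$

The matrix $H$ is affine in $\bar y$, so $\det H$ has degree at most $l$. Adding a vector of $V_2(z)^\perp$ to $\bar y$ changes neither $\nabla f_{\bar y}(z)$ nor $H(\bar y,z)$. Fubini's theorem now gives part 2.

For part 1, the function $\bar y\mapsto\frac12\|\bar y\|^2-\min f_{\bar y}$ is finite and convex. For every global minimizer $z$, the vector $g(z)$ is a subgradient. So for almost every $\bar y$, all global minimizers lie in one fibre of $g$, and they are its points of least norm. The first of them belongs to $\Omega$. Its Hessian is nonsingular and positive semidefinite, hence positive definite. The map $\hat z$ is measurable because its graph is Borel. ∎

### A.2. A polynomial inequality

**Lemma A.1.** *Let $\Pi\ne0$ be a polynomial of degree at most $l$ on $\mathbb R^{m-l}$, let $\xi$ be standard Gaussian, and let $0<\epsilon\le1$. Then, for an absolute constant $C_0$,*
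$$\log\mathbb E|\Pi(\epsilon\xi)|-\mathbb E\log|\Pi(\xi)|\le\frac l2\log\frac m\epsilon+l\log(eC_0l).$$

*Proof.* Normalize so that $\mathbb E\,\Pi(\xi)^2=1$, and expand $\Pi$ in orthonormal Hermite polynomials. There are at most $\binom ml\le m^l$ terms, and each is a product of at most $l$ nonconstant univariate factors. In one dimension $\varphi_\epsilon\le\epsilon^{-1}\varphi_1$, so each basis polynomial has mean absolute value at most $\epsilon^{-l/2}$ at $\epsilon\xi$. The Cauchy–Schwarz inequality gives $\mathbb E|\Pi(\epsilon\xi)|\le(m/\epsilon)^{l/2}$.

The Carbery–Wright inequality [5, Theorem 8] states that $\mathbb P(|\Pi(\xi)|\le t)\le C_0\,l\,t^{1/l}$ for all $t>0$, with $C_0\ge1$ absolute. Hence
$$-\mathbb E\log|\Pi(\xi)|\le\int_0^\infty\min(1,C_0le^{-s/l})\,ds=l\log(eC_0l).\qquad∎$$

## Appendix B. Existence of the saddle map

We prove Lemma 3.1. Its hypothesis implies $l\ge2$. We use two published facts.

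- There is a torsion-free cocompact arithmetic lattice $\Gamma_0\subset SO_0(l,1)$ such that $\Gamma_0\backslash\mathbb H$ has positive first Betti number [16].
- The commensurator of an arithmetic lattice $\Gamma_0$ is dense in $SO_0(l,1)$ [3]. It consists of the elements $a$ for which $\Gamma_0\cap a^{-1}\Gamma_0a$ has finite index in both $\Gamma_0$ and $a^{-1}\Gamma_0a$.

Translating a harmonic form by the commensurator is a known way to produce cohomology; see [19]. The final dimension count is analogous to the one in [4].

**1. All harmonic jets occur.** Let $\mathcal V$ be the space of harmonic functions on $\mathbb H$, modulo constants, whose differential is invariant under some finite-index subgroup of $\Gamma_0$. By Hodge theory, $\Gamma_0\backslash\mathbb H$ carries a nonzero harmonic 1-form. Its lift is $d\phi$ for some nonconstant $\phi\in\mathcal V$. The Hessian of $\phi$ is not identically zero, because $\mathbb H$ has no nonzero parallel vector field.

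At $q\in\mathbb H$, the gradient and Hessian of a harmonic function form its *jet*, an element of
$$\mathcal J_q=T_q\mathbb H\oplus\{\text{traceless symmetric forms on }T_q\mathbb H\},\qquad\dim\mathcal J_q=k_2-1 .$$
The two summands are irreducible and non-isomorphic real representations of the stabilizer $SO(l)$ of $q$.

Consider the span of the jets at $q$ of all the functions $\phi\circ a$, with $a\in SO_0(l,1)$. It is invariant under $SO(l)$. By transitivity, it projects nontrivially onto both summands. It is therefore all of $\mathcal J_q$.

By density, the elements $a$ of the commensurator already give the full span. For these, $\phi\circ a\in\mathcal V$. So the jet map $\mathcal V\to\mathcal J_q$ is onto.

**2. A finite-dimensional subspace suffices.** Surjectivity is an open condition in $q$. Hence finitely many elements of $\mathcal V$ span the jets at all points of a compact set whose $\Gamma_0$-translates cover $\mathbb H$.

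Let $\Gamma$ be a finite-index normal subgroup of $\Gamma_0$ that preserves their differentials. Their $\Gamma_0$-translates span a finite-dimensional space $\mathcal W$. The elements of $\mathcal W$ have $\Gamma$-invariant differentials, and $\mathcal W\to\mathcal J_q$ is onto for every $q\in\mathbb H$.

**3. A generic choice.** Consider the triples $(h,q,v)\in\mathcal W^d\times\mathbb H\times S^{d-1}$ for which $h_v$ has zero jet at $q$. For fixed $(q,v)$, this imposes $k_2-1$ independent linear conditions on $h$. The triples therefore form a manifold of dimension
$$\dim\mathcal W^d+(l+d-1)-(k_2-1).$$
This is less than $\dim\mathcal W^d$ exactly when $d<l(l+1)/2$. The projection of the manifold to $\mathcal W^d$ then has measure zero, and we choose $h$ outside it.

A traceless symmetric form has $\lambda_{\min}\le0$, with equality only for the zero form. So the left side of (3.1) is positive whenever $v\ne0$. It is continuous, $\Gamma$-invariant and positively homogeneous in $v$. Compactness gives (3.1).

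Finally, for a unit tangent vector $e$, the equation $dh(e)=0$ imposes $d$ independent conditions on $h$. The unit tangent bundle has dimension $2l-1$. If $d\ge2l$, almost every $h$ is therefore also an immersion. ∎
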